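\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]

\title{A Short Convergence Proof for the Variable Metric and\\
Extrapolated Proximal DCA with Backtracking}
\author{Claude}
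\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study SPDCAe, the algorithm of You and Niu (arXiv:2205.02667) for composite
difference-of-convex programs, which combines Nesterov's extrapolation, a
variable metric and a possibly non-monotone line search. Their main theorem
says that the objective values converge, the steps vanish, and the limit points
of a bounded run are critical. We give a shorter proof from one inequality
between function values. Evaluating it at the previous iterate gives descent,
and passing to the limit in it gives criticality. The change of metric is
absorbed by the slack in the extrapolation parameter, so no lemma on
quasi-monotone sequences is needed. The proof covers both line searches and all
the extrapolation rules together. It does not assume bounded iterates, and for
uniformly bounded metrics it needs their growth only to vanish, not to be
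summable. The same inequality gives the $\mathcal{O}(1/k^2)$ rate in the convex
case.
\end{abstract}

\section{Introduction}\label{sec:1}

Many nonconvex models in sparse learning and imaging are difference-of-convex
(DC) programs; see \cite{DCA30} for a survey. This paper concerns the problem
\begin{equation}\label{P}\tag{$P$}
\min\{F(\vx):=\Phi(\vx)-h(\vx):\vx\in\R^n\},\qquad \Phi:=f+g,
\end{equation}
under the standing hypotheses of \cite{YN}.

\begin{assumption}\label{ass:1}\leavevmode
\begin{itemize}
\item[(a)] $f,g:\R^n\to(-\infty,\infty]$ are proper and convex, $g$ is closed,
and $h:\R^n\to\R$ is convex.
\item[(b)] $\dom g\subseteq Y\subseteq\operatorname{int}(\dom f)$ for some
closed convex set $Y$.
\item[(c)] $f$ is differentiable at the points of $Y$, and $\nabla f$ is
$L$-Lipschitz on $Y$.
\item[(d)] $\inf F>-\infty$.
\end{itemize}
\end{assumption}

The basic method for \eqref{P} is the DC algorithm (DCA) \cite{PL}, of which
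the proximal DCA \cite{GTT} is an instance. Wen, Chen and Pong \cite{WCP} added
the extrapolation step of FISTA \cite{FISTA}, keeping the step-size and the
metric fixed. You and Niu \cite{YN} then brought in the variable metrics of
\cite{BPR} and the non-monotone backtracking of \cite{SGB}. They call the
resulting method SPDCAe, and its convex version SFISTA. Their main result
\cite[Theorem 4.1]{YN} is the subsequential convergence of SPDCAe to critical
points. Theirs is the only proof of it that we know.

In this paper we simplify that proof in three ways.
\begin{enumerate}
\item In \cite{YN} the growth factor of the metric multiplies the whole
Lyapunov function. Monotonicity is lost, and convergence is recovered from a
cited lemma of Robbins--Siegmund type. We let this factor multiply only the
extrapolation term, whose coefficient stays away from $1$. The Lyapunov function
is then eventually nonincreasing. The lemma is no longer needed, and neither is
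the summability that it requires.
\item In \cite{YN} descent and criticality are two separate computations, each
starting from the subgradient inclusion for the proximal step. We never use that
inclusion. Both conclusions are read off from one inequality
(Proposition~\ref{prop:key}) in which neither $\nabla f$ nor the projection
appears.
\item The exact formulas of \cite{YN} for the extrapolation coefficient are
replaced by one estimate, \eqref{eq:beta}, valid for every parameter rule. It
includes monotone backtracking, whose proof is omitted in \cite{YN}.
\end{enumerate}

The individual tools are known. What we add is the observation that they
suffice for SPDCAe. The Lyapunov function and the comparison of values of the
strongly convex subproblem are those of \cite[Theorem 4.1]{WCP}, the closest
proof for a fixed metric. Bounding the extrapolation term by a fixed fraction of
the previous step is a design condition in Xu and Yin \cite{XY}, Hien, Phan and
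Gillis \cite[Condition 4]{HPG}, and Phan and Le Thi \cite{PLT}. Criticality is
obtained as a limit of inequalities between values in \cite[Theorem 6]{HPG}, and
\cite[Theorem 3.1]{PLT} does without bounded iterates for a fixed Bregman
distance. For $h\equiv0$, our key inequality and its use in Sect.~\ref{sec:4.2}
are standard; see Rebegoldi and Calatroni \cite[Lemmas 2.3 and 3.4]{RC}.

Sect.~\ref{sec:2} lists the textbook facts that we use. Sect.~\ref{sec:3}
recalls the algorithms and bounds their parameters. Sect.~\ref{sec:4} proves the
main theorem and, for completeness, the rate of SFISTA.

\section{Notations and preliminaries}\label{sec:2}

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite
order, and $\|\vv\|_{\bD}:=\langle\vv,\bD\vv\rangle^{1/2}$ for a symmetric
positive definite matrix $\bD$. A point $\vx\in\dom g$ is \emph{critical} for
\eqref{P} if $\mathbf{0}\in\nabla f(\vx)+\partial g(\vx)-\partial h(\vx)$.
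Assumption~\ref{ass:1} has the following standard consequences.
\begin{itemize}
\item[(F1)] $f(\vu)\le f(\vy)+\langle\nabla f(\vy),\vu-\vy\rangle
+\frac L2\|\vu-\vy\|^2$ for all $\vu,\vy\in Y$ \cite[Lemma 5.7]{Beck}.
\item[(F2)] If $\vu^j\to\vu$ and $\vh^j\in\partial h(\vu^j)$, then a subsequence
of $\{\vh^j\}$ converges to an element of $\partial h(\vu)$
\cite[Theorems 24.4 and 24.7]{Rock}.
\item[(F3)] $\Phi$ is lower semicontinuous, since it is so on the closed set $Y$
and is infinite outside $Y$. On $\dom\Phi=\dom g$ we have
$\partial\Phi=\nabla f+\partial g$ \cite[Theorems 23.8 and 25.1]{Rock}.
\end{itemize}
We also use the familiar quadratic growth of a strongly convex function.

\begin{lemma}\label{lem:growth}
Let $p$ be proper and convex, let $\vy\in\R^n$, and let $\vw$ minimize
$P:=p+\|\cdot-\vy\|_{\bD}^2$. Then $P(\vw)+\|\vu-\vw\|_{\bD}^2\le P(\vu)$ for all
$\vu\in\dom p$.
\end{lemma}
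\begin{proof}
For $0<s<1$,
\[
P(\vw)\le P((1-s)\vw+s\vu)\le(1-s)P(\vw)+sP(\vu)-s(1-s)\|\vu-\vw\|_{\bD}^2 .
\]
Subtract $(1-s)P(\vw)$, divide by $s$, and let $s\downarrow0$.
\end{proof}

\section{The algorithms and their parameters}\label{sec:3}

Iteration $k$ uses a step-size $t_k=1/L_k$ and a symmetric positive definite
matrix $\bD_k$. We merge the two into one norm, and define the model of $\Phi$
at a point $\vy^k\in Y$:
\[
\|\vv\|_k^2:=\frac{L_k}{2}\|\vv\|_{\bD_k}^2,\qquad
Q_k(\vu):=f(\vy^k)+\langle\nabla f(\vy^k),\vu-\vy^k\rangle+g(\vu)
+\|\vu-\vy^k\|_k^2 .
\]

\begin{algo}[SPDCAe \cite{YN}]\label{alg:1}
Fix $\eta>1$, $\underline L>0$ and $\vx^0=\vx^{-1}\in Y$. For $k=1,2,\dots$:
\begin{enumerate}
\item Choose $\vh^{k-1}\in\partial h(\vx^{k-1})$ and a guess
$L_k\ge\underline L$. Set $i=0$.
\item Choose $\beta_k$ and $\bD_k$, put
$\vz^k=\vx^{k-1}+\beta_k(\vx^{k-1}-\vx^{k-2})$, and compute
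\[
\vy^k=\argmin_{\vu\in Y}\|\vu-\vz^k\|_k^2,\qquad
\vx^k=\argmin_{\vu\in\R^n}\{Q_k(\vu)-\langle\vh^{k-1},\vu\rangle\}.
\]
\item Accept if $\Phi(\vx^k)\le Q_k(\vx^k)$. Otherwise increase $i$ by one,
multiply $L_k$ by $\eta^i$, and return to step 2.
\end{enumerate}
\end{algo}

This is \cite[Algorithm 1]{YN}. Completing the square gives the form used there,
\[
\vx^k=\operatorname{Prox}^{\bD_k}_{t_kg}
\bigl(\vy^k-t_k\bD_k^{-1}[\nabla f(\vy^k)-\vh^{k-1}]\bigr),
\]
and cancelling $g(\vx^k)$ in step 3 gives the acceptance test used there. Note
that $\vx^k\in\dom g$ for $k\ge1$. Outside the inner loop, all symbols denote
accepted values.

\begin{assumption}\label{ass:2}
There are $0<\mu\le\nu$ and nonnegative numbers $\eta_k\to0$ such that
\[
\mu\bI\preceq\bD_k\preceq\nu\bI,\qquad \bD_{k+1}\preceq(1+\eta_k)\bD_k
\qquad(k\ge1).
\]
The lower bound also holds for the matrices tried in the inner loop.
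\end{assumption}

\begin{remark}\label{rem:weaker}
Assumption 3 of \cite{YN} has $\sum_k\eta_k<\infty$ in place of $\eta_k\to0$ and
the upper bound. It implies both, because
$\bD_k\preceq\prod_{j\ge1}(1+\eta_j)\,\bD_1$. The converse fails, as
$\bD_k=(2+(-1)^k/k)\bI$ shows. The convention on trial matrices is implicit in
\cite[Remark 3.2]{YN}, where the inner loop is stated to terminate with
$\{L_k\}$ bounded.
\end{remark}

For $k\ge2$ the guess in step 1 is chosen in one of two ways.
\begin{itemize}
\item \textbf{Non-monotone backtracking.} The guess is any number in
$[\underline L,L_{k-1}]$, which includes the periodic reductions of \cite{YN}.
Put $r_k=L_k/L_{k-1}$.
\item \textbf{Monotone backtracking.} The guess is $L_{k-1}$. Put $r_k=1$.
\end{itemize}
The extrapolation parameters start from $\theta_1=1$, $\beta_1=0$ and follow
\begin{equation}\label{eq:theta}
\theta_k=\frac{1+\sqrt{1+4r_k\theta_{k-1}^2}}{2},\qquad
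\beta_k=\delta\,\frac{\theta_{k-1}-1}{\theta_k},
\end{equation}
again in one of two ways.
\begin{itemize}
\item \textbf{Contract method.} Here $0<\delta<1$, and \eqref{eq:theta} is used
for all $k\ge2$.
\item \textbf{Restart method.} Here $\delta=1$, and at least once in any $T$
consecutive iterations \eqref{eq:theta} is replaced by a return to the initial
values $\theta_k=1$, $\beta_k=0$. This covers fixed restarts of period $T$, with
or without additional adaptive restarts \cite{OC}.
\end{itemize}
The next lemma is all that we need to know about these rules.

\begin{lemma}\label{lem:par}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, for each of the four combinations
of rules:
\begin{itemize}
\item[(a)] every inner loop terminates, and $\overline L:=\sup_kL_k<\infty$;
\item[(b)] $\limsup_{k\to\infty}\beta_k^2L_k/L_{k-1}<1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By (F1), a trial with $L_k\ge L/\mu$ is accepted. Fix an integer $N\ge0$ with
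$\eta^N\underline L\ge L/\mu$. Then each iteration has at most $N$ rejections.
For $k\ge2$, the accepted value is either the guess, which is at most $L_{k-1}$,
or at most $\eta^N$ times a rejected value. Hence
$L_k\le\max\{L_1,\eta^NL/\mu\}$.

(b) We always have $\theta_k\ge1$, and \eqref{eq:theta} implies
$\sqrt{r_k}\le\theta_k/\theta_{k-1}\le1+\sqrt{r_k}$. The lower bound gives
\begin{equation}\label{eq:beta}
0\le\sqrt{r_k}\,\beta_k\le\delta\,(1-1/\theta_{k-1}),
\end{equation}
which also holds at a restart. In the contract method $\delta<1$. In the restart
method the upper bound gives
$\theta_k\le\bigl(1+(\overline L/\underline L)^{1/2}\bigr)^{T}$. In both cases
$\sup_kr_k\beta_k^2<1$. This proves (b), because $L_k/L_{k-1}=r_k$ for
non-monotone backtracking, while for monotone backtracking $\{L_k\}$ is
nondecreasing and bounded, so that $L_k/L_{k-1}\to1=r_k$.
\end{proof}

The convex version SFISTA \cite[Algorithm 2]{YN} is Algorithm~\ref{alg:1} with
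$h\equiv0$, $r_k=L_k/L_{k-1}$, $\delta=1$, no restarts, and arbitrary positive
guesses.

\section{Convergence analysis}\label{sec:4}

All the convergence statements come from the following inequality. It holds for
any accepted step, however $L_k$, $\beta_k$ and $\bD_k$ are chosen. In contrast
to \cite[Proposition 4.1]{YN}, the test point $\vu$ need not be the point where
$h$ is linearized. This is what allows it to prove criticality as well as
descent.

\begin{proposition}\label{prop:key}
Under Assumption~\ref{ass:1}, for all $k\ge1$ and $\vu\in\dom g$,
\begin{equation}\label{eq:key}
\Phi(\vx^k)+\langle\vh^{k-1},\vu-\vx^k\rangle+\|\vu-\vx^k\|_k^2
\le\Phi(\vu)+\|\vu-\vz^k\|_k^2 .
\end{equation}
\end{proposition}
\begin{proof}
Since $\vu\in\dom g\subseteq Y$, Lemma~\ref{lem:growth} applies to both
minimizations in step 2. It gives
\[
\|\vu-\vy^k\|_k^2\le\|\vu-\vz^k\|_k^2,\qquad
Q_k(\vx^k)+\langle\vh^{k-1},\vu-\vx^k\rangle+\|\vu-\vx^k\|_k^2\le Q_k(\vu).
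\]
Now $\Phi(\vx^k)\le Q_k(\vx^k)$ by step 3, and
$Q_k(\vu)\le\Phi(\vu)+\|\vu-\vy^k\|_k^2$ by convexity of $f$.
\end{proof}

\subsection{Subsequential convergence of SPDCAe}\label{sec:4.1}

By Remark~\ref{rem:weaker}, the next theorem contains \cite[Theorem 4.1]{YN}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold, and run Algorithm~\ref{alg:1}
with either backtracking rule and with the contract or the restart method. Then:
\begin{itemize}
\item[(i)] $\{F(\vx^k)\}$ has a finite limit and
$\sum_k\|\vx^k-\vx^{k-1}\|^2<\infty$; in particular
$\|\vx^k-\vx^{k-1}\|\to0$;
\item[(ii)] every limit point of $\{\vx^k\}$ is critical for \eqref{P}.
\end{itemize}
\end{theorem}
\begin{proof}
The norms $\|\cdot\|_k$ are equivalent to $\|\cdot\|$ uniformly in $k$, because
$\underline L\mu\bI\preceq L_k\bD_k\preceq\overline L\nu\bI$. Put
$e_k:=\|\vx^k-\vx^{k-1}\|_k^2$. By Lemma~\ref{lem:par}(b) and $\eta_k\to0$, there
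is $q\in(0,1)$ such that, for all large $k$,
\begin{equation}\label{eq:q}
\|\vz^k-\vx^{k-1}\|_k^2
\le\beta_k^2\,\frac{L_k}{L_{k-1}}\,(1+\eta_{k-1})\,e_{k-1}\le q\,e_{k-1}.
\end{equation}

(i) Take $\vu=\vx^{k-1}$ in \eqref{eq:key}. With \eqref{eq:q} and
$\langle\vh^{k-1},\vx^{k-1}-\vx^k\rangle\ge h(\vx^{k-1})-h(\vx^k)$, we get
\[
F(\vx^k)+e_k\le F(\vx^{k-1})+e_{k-1}-(1-q)\,e_{k-1}
\qquad\text{for all large }k.
\]
So $F(\vx^k)+e_k$ is eventually nonincreasing. It is bounded below, hence it
converges, and summing gives $\sum_ke_k<\infty$. This proves (i).

(ii) Let $\vx^k\to\bar\vx$ along a subsequence. Then $\vx^{k-1}\to\bar\vx$ by
(i), and by (F2) we may assume that
$\vh^{k-1}\to\bar\vh\in\partial h(\bar\vx)$ along the same subsequence. Fix
$\vu\in\dom g$. Along the subsequence $\|\vu-\vx^k\|_k$ is bounded, and it
differs from $\|\vu-\vz^k\|_k$ by at most
$\|\vx^k-\vz^k\|_k\le\sqrt{e_k}+\sqrt{q\,e_{k-1}}\to0$. The two squares in
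\eqref{eq:key} therefore cancel in the limit, and lower semicontinuity gives
\[
\Phi(\bar\vx)+\langle\bar\vh,\vu-\bar\vx\rangle\le\Phi(\vu).
\]
As $\vu\in\dom g$ was arbitrary, $\bar\vx\in\dom g$ and
$\bar\vh\in\partial\Phi(\bar\vx)=\nabla f(\bar\vx)+\partial g(\bar\vx)$. Hence
$\bar\vx$ is critical.
\end{proof}

\subsection{Convergence rate \texorpdfstring{$\mathcal{O}(1/k^2)$}{O(1/k2)}
of SFISTA}\label{sec:4.2}

The proof of the main theorem is complete. One more choice of $\vu$ in
\eqref{eq:key}, the usual one for FISTA, recovers the companion result
\cite[Theorem 4.2]{YN}. Set $t_0=0$ and $\theta_0=1$. A term with the factor
$t_0$ is read as zero, even if $\Phi(\vx^0)=\infty$.

\begin{theorem}\label{thm:cvx}
Let Assumption~\ref{ass:1} hold with $h\equiv0$, let $\vx^*$ minimize $\Phi$, and
let $\{\vx^k\}$ be generated by SFISTA. For $k\ge0$ put
$\Delta_k=\Phi(\vx^k)-\Phi(\vx^*)$ and
$\vv^k=\vx^{k-1}+\theta_k(\vx^k-\vx^{k-1})$.
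\begin{itemize}
\item[(i)] For $k\ge1$,
\[
t_k\theta_k^2\Delta_k+\tfrac12\|\vx^*-\vv^k\|_{\bD_k}^2
\le t_{k-1}\theta_{k-1}^2\Delta_{k-1}+\tfrac12\|\vx^*-\vv^{k-1}\|_{\bD_k}^2 .
\]
\item[(ii)] If Assumption~\ref{ass:2} holds with $c:=\prod_k(1+\eta_k)<\infty$,
and $\overline L:=\sup_kL_k<\infty$, then
\[
\Delta_k\le\frac{2c\,\overline L\,\|\vx^*-\vx^0\|_{\bD_1}^2}{(k+1)^2}
\qquad(k\ge1).
\]
\end{itemize}
\end{theorem}

The condition $\overline L<\infty$ is also used in the proof in \cite{YN}, in the
form $\inf_kt_k>0$. The proof of Lemma~\ref{lem:par}(a) shows that it holds when
the guesses follow either backtracking rule of Sect.~\ref{sec:3}.

\begin{proof}
(i) Let $\vu=(1-\theta_k^{-1})\vx^{k-1}+\theta_k^{-1}\vx^*$. This point lies in
$\dom g$ (for $k=1$ it is $\vx^*$), and
\[
\theta_k(\vu-\vx^k)=\vx^*-\vv^k,\qquad\theta_k(\vu-\vz^k)=\vx^*-\vv^{k-1}.
\]
Subtract $\Phi(\vx^*)$ from both sides of \eqref{eq:key} and multiply by
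$t_k\theta_k^2$. The claim follows, since convexity and \eqref{eq:theta} give
\[
t_k\theta_k^2\bigl(\Phi(\vu)-\Phi(\vx^*)\bigr)
\le t_k\theta_k(\theta_k-1)\Delta_{k-1}=t_{k-1}\theta_{k-1}^2\Delta_{k-1}
\]
for $k\ge2$, and the left side is zero for $k=1$.

(ii) Let $a_k$ be the left side in (i). Then
$a_1\le\frac12\|\vx^*-\vx^0\|_{\bD_1}^2$ and $a_{k+1}\le(1+\eta_k)a_k$, so
$t_k\theta_k^2\Delta_k\le c\,a_1$. For $k\ge2$, \eqref{eq:theta} gives
$\sqrt{t_k}\,\theta_k\ge\sqrt{t_{k-1}}\,\theta_{k-1}+\frac12\sqrt{t_k}$. With
$\theta_1=1$ and $t_k\ge1/\overline L$, this yields
$t_k\theta_k^2\ge(k+1)^2/(4\overline L)$.
\end{proof}

\section{Conclusion}\label{sec:5}

The subsequential convergence of SPDCAe rests on two facts: the inequality
\eqref{eq:key} and the strict bound \eqref{eq:q}. Because the bound is strict, a
vanishing change of metric does not disturb it, and the convergence of a
monotone sequence finishes the argument. Summable growth of the metrics enters
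our proofs only in the rate for SFISTA, where no contraction factor or restart
provides such slack.

\begin{thebibliography}{99}

\bibitem{Beck}
Beck, A.: First-Order Methods in Optimization. SIAM, Philadelphia (2017)

\bibitem{FISTA}
Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for
linear inverse problems. SIAM J. Imaging Sci. \textbf{2}(1), 183--202 (2009)

\bibitem{BPR}
Bonettini, S., Porta, F., Ruggiero, V.: A variable metric forward-backward
method with extrapolation. SIAM J. Sci. Comput. \textbf{38}(4), A2558--A2584
(2016)

\bibitem{GTT}
Gotoh, J., Takeda, A., Tono, K.: DC formulations and algorithms for sparse
optimization problems. Math. Program. \textbf{169}(1), 141--176 (2018)

\bibitem{HPG}
Hien, L.T.K., Phan, D.N., Gillis, N.: An inertial block majorization
minimization framework for nonsmooth nonconvex optimization. arXiv:2010.12133
(2020)

\bibitem{DCA30}
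Le Thi, H.A., Pham Dinh, T.: DC programming and DCA: thirty years of
developments. Math. Program. \textbf{169}(1), 5--68 (2018)

\bibitem{OC}
O'Donoghue, B., Cand\`es, E.: Adaptive restart for accelerated gradient schemes.
Found. Comput. Math. \textbf{15}, 715--732 (2015)

\bibitem{PL}
Pham Dinh, T., Le Thi, H.A.: Convex analysis approach to d.c. programming:
theory, algorithms and applications. Acta Math. Vietnam. \textbf{22}(1),
289--355 (1997)

\bibitem{PLT}
Phan, D.N., Le Thi, H.A.: DCA based algorithm with extrapolation for nonconvex
nonsmooth optimization. arXiv:2106.04743 (2021)

\bibitem{RC}
Rebegoldi, S., Calatroni, L.: Scaled, inexact and adaptive generalized FISTA for
strongly convex optimization. arXiv:2101.03915 (2021)

\bibitem{Rock}
Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{SGB}
Scheinberg, K., Goldfarb, D., Bai, X.: Fast first-order methods for composite
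convex optimization with backtracking. Found. Comput. Math. \textbf{14},
389--417 (2014)

\bibitem{WCP}
Wen, B., Chen, X., Pong, T.K.: A proximal difference-of-convex algorithm with
extrapolation. Comput. Optim. Appl. \textbf{69}(2), 297--324 (2018)

\bibitem{XY}
Xu, Y., Yin, W.: A block coordinate descent method for regularized multiconvex
optimization with applications to nonnegative tensor factorization and
completion. SIAM J. Imaging Sci. \textbf{6}(3), 1758--1789 (2013)

\bibitem{YN}
You, Y., Niu, Y.S.: A variable metric and Nesterov extrapolated proximal DCA
with backtracking for a composite DC program. arXiv:2205.02667 (2022)

\end{thebibliography}
\end{document}
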